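# Local Testability and Self-Correctability of Randomly Punctured Reed–Muller Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a degree $d$, a prime power $q\ge d$ and $0<\theta<1$. Keep each of the $N=q^m$ coordinates of the $q$-ary Reed–Muller code of degree $d$ independently with probability $N^{-\theta}$, and let $n$ be the length of the resulting code. We prove that, with high probability, this code is locally testable and self-correctable with a constant number of queries if $\theta<1/d$, and is neither if $\theta\ge 1/d$. If $\frac1{s+1}<\theta<\frac1s$ for an integer $1\le s<d$, then testing takes $\Theta(\log^{d-s}n)$ queries, and correcting a small constant fraction of errors takes $\Theta(\log^{d-s+1}n)$ queries. The case $d=1$ is the theorem of Kaufman and Sudan on random sparse codes. Our lower bounds hold for adaptive algorithms over every fixed finite field. They follow from a new count of the dual codewords of polylogarithmic weight.

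## 1 Introduction

We ask how many symbols of a word must be read to test it or to correct it, when the code is a Reed–Muller code from which almost all coordinates have been deleted at random.

Let $F=F_q$, $V=F^m$ and $N=q^m$. Let $\mathcal P_i$ be the space of polynomials in $F[X_1,\dots,X_m]$ of total degree at most $i$. For $S\subseteq V$, the *punctured Reed–Muller code* of degree $d\ge1$ is
$$C_S=\{f|_S: f\in\mathcal P_d\}\subseteq F^S .$$
Throughout, $S$ contains each point of $V$ independently with probability $p=N^{-\theta}$, and $n=|S|$. The parameters $q$, $d$ and $\theta\in(0,1)$ are fixed, and $m\to\infty$. Constants may depend on the fixed parameters, and *w.h.p.* means with probability $1-o(1)$. By the Chernoff bound, w.h.p. $n=(1+o(1))N^{1-\theta}$, so that $m=\Theta(\log n)$, and $C_S$ has dimension $\Theta(\log^dn)$ and constant relative distance.

We use the definitions of [17, 20], allowing the number of queries to grow. Here $\delta$ denotes relative Hamming distance.

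DEFINITION 1.1. *A code $C$ is strongly $k$-locally testable if some randomized algorithm reads at most $k$ symbols of its input $v$, always accepts when $v\in C$, and rejects with probability at least $\epsilon\,\delta(v,C)$, for a constant $\epsilon>0$.*

DEFINITION 1.2. *A code $C$ is $k$-self-correctable if there are constants $\tau>0$ and $\epsilon<\frac12$ and a randomized algorithm with the following property. Given a coordinate $x$ and a word $v$ within distance $\tau$ of a codeword, it reads at most $k$ symbols of $v$ and returns the symbol of that codeword at $x$ with probability at least $1-\epsilon$.*

### 1.1 Prior work and motivation

Kaufman and Sudan [17], building on Kaufman and Litsyn [13], showed that binary linear codes with $n^{O(1)}$ codewords and bias $n^{-\Omega(1)}$ are locally testable and self-correctable with constantly many queries. Kopparty and Saraf [19] and Machmouchi [20] extended this to larger alphabets. In particular, random sparse codes have both properties. Ben-Sasson and Viderman [7] showed that sparsity alone is not enough, and Kaufman and Lovett [14] tested somewhat larger codes under the assumption of affine invariance.

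A random linear code with $n^t$ codewords is essentially $C_S$ for $d=1$ and $\theta=1-1/t$. So these results say that *linear* functions remain testable after any polynomial amount of random puncturing. It is natural to ask whether this is a general feature of polynomials. For $d\ge2$ the sparse theory does not apply, since $C_S$ has superpolynomial size and constant bias.

The full Reed–Muller code is locally testable [1, 16]. Low-degree tests are also known on grids [3], on Boolean slices [2, 12], and on sets that are sufficiently uniform in the sense of Gowers [18]. Goldreich and Sudan [10] used random puncturing to shorten locally testable codes. To our knowledge, neither the threshold for constant-query testing of $C_S$ nor its query complexity beyond the threshold was known for any $d\ge2$.

As in [17, 20], the answer depends on the low-weight words of the dual code. Kasami and Tokura [11] classified the binary Reed–Muller codewords of weight below twice the minimum distance, and Kaufman, Lovett and Porat [15] estimated the weight distribution for constant degree. We need the *dual* of the constant-degree code, at polylogarithmic weights, with the correct constant in the exponent.

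### 1.2 Summary of results

We first state the result on local testing.

**Theorem 1.** *Fix $q,d,\theta$ and an integer $s\ge1$. The following hold w.h.p.*

*(a) If $s\le\min\{d,q\}$ and $\theta<1/s$, then $C_S$ is strongly $O(\log^{d-s}n)$-locally testable.*

*(b) If $s<d$ and $\theta>1/(s+1)$, then every tester for $C_S$ makes $\Omega(\log^{d-s}n)$ queries, even if it is adaptive and has two-sided error.*

*(c) If $\theta\ge1/d$, then no constant number of queries suffices.*

Self-correction has the same thresholds. Between the thresholds in the non-constant range it costs one more logarithm.

**Theorem 2.** *Fix $q,d,\theta$ and an integer $s\ge1$. The following hold w.h.p.*

*(a) If $s\le\min\{d,q\}$ and $\theta<1/s$, then $C_S$ is $O(\log^{d-s+1}n)$-self-correctable. If moreover $s=d$, it is $O(1)$-self-correctable.*

*(b) If $s<d$ and $\theta>1/(s+1)$, then for each fixed $\tau>0$ every self-corrector for $C_S$, adaptive or not, makes $\Omega(\log^{d-s+1}n)$ queries.*

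*(c) If $\theta\ge1/d$, then no constant number of queries suffices.*

For $q\ge d$ the bounds match, as follows.

| Range of $\theta$ | Testing | Self-correction |
|---|---|---|
| $0<\theta<\frac1d$ | $\Theta(1)$ | $\Theta(1)$ |
| $\frac1{s+1}<\theta<\frac1s$, with $1\le s<d$ | $\Theta(\log^{d-s}n)$ | $\Theta(\log^{d-s+1}n)$ |

The counting argument behind the lower bounds also gives the following. Let $B_k$ be the number of words of weight $k$ in $C_V^\perp$, the dual of the full Reed–Muller code.

**Theorem 3.** *Fix $q$ and $1\le s\le d$, and let $\omega=\max\{\frac1s,\frac2{d+2}\}$.*

*(a) For every $\epsilon>0$ there is $c>0$ such that, for large $m$, $B_k\le N^{(\omega+\epsilon)k}$ for all $k\le cm^{d-s+1}$.*

*(b) If $q\ge d+2$, $k/m^{d-s}\to\infty$ and $k/m^{d-s+1}\to0$, then $\sum_{i\le k}B_i=N^{(\omega+o(1))k}$.*

**Corollary 4.** *Fix $q$, $d\ge2$, $\epsilon>0$ and a nontrivial additive character $\psi$ of $F$. A uniformly random $f\in\mathcal P_d$ satisfies $|\mathbb E_{x\in V}\psi(f(x))|\le N^{-1/2+\epsilon}$ with probability $1-q^{-\Omega(m^d)}$.*

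Ben-Eliezer, Hod and Lovett [5] and Beame, Oveis Gharan and Yang [4] proved such tail bounds over prime fields with $N^{-\Omega(1/d)}$ in place of $N^{-1/2+\epsilon}$, also for growing $d$. The exponent $1/2$ is optimal, since the mean square of the bias is $1/N$.

The count does not use the MacWilliams identity. We view the $m$ coordinates of $k$ points as $m$ vectors in $F^k$. If the points support a dual word, then a small fraction of these vectors determines a subspace containing all the others. Kneser's theorem for products of codes bounds the dimension of this subspace, up to small exceptional sets of points, which we encode separately.

### 1.3 Organization of the paper

Section 2 counts dual words and spaces of dual words, and proves Theorem 3 and Corollary 4. Theorem 1 is proved in Section 3, and Theorem 2 in Section 4.

## 2 Weight distribution of duals of Reed–Muller codes

A *check* is a word of $C_V^\perp$, that is, a function $w:V\to F$ with $\sum_xw(x)f(x)=0$ for all $f\in\mathcal P_d$. The dual of $C_S$ consists of the checks supported in $S$.

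A nonzero check is *irreducible* if it is not the sum of two nonzero checks with disjoint supports. It is a *circuit* if its support is minimal under inclusion. Circuits are irreducible, and the support of any check is a union of supports of circuits.

From now on $1\le s\le d$ and $j=d-s$.

### 2.1 Products of codes and Kneser's theorem

Let $K$ be a field and $T$ a finite set. For subspaces $X,Y\subseteq K^T$, let $XY$ be the span of the pointwise products $xy$ with $x\in X$ and $y\in Y$. Powers are defined accordingly, with $X^0$ the space of constants. Let $\mathrm{St}(X)=\{h\in K^T:hX\subseteq X\}$.

A space of full support is *indecomposable* if $\dim\mathrm{St}(X)=1$. Every space $X$ is a direct sum $\bigoplus_\sigma X|_\sigma$ of indecomposable spaces, where the *components* $\sigma$ partition the support of $X$ [21, Lemma 2.10].

**Theorem 5** (Mirandola and Zémor [21, Theorem 3.3]). *Nonzero subspaces $X,Y\subseteq K^T$ satisfy $\dim XY\ge\dim X+\dim Y-\dim \mathrm{St}(XY)$.*

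The stabilizer of a partial product lies in that of the whole product. So if $X_1\cdots X_e$ has full support and is indecomposable, then
$$\dim(X_1\cdots X_e)\ge1+\sum_i(\dim X_i-1).\tag{1}$$

For $T\subseteq V$, let $\Lambda\subseteq F^T$ be the space of affine functions restricted to $T$, and let $r(\sigma)=\dim\Lambda|_\sigma$ for $\sigma\subseteq T$. Given the space $\Lambda|_\sigma$, there are at most $N^{r(\sigma)}$ possibilities for the points of $\sigma$, because each of their $m$ coordinate vectors lies in that space.

**Lemma 6.** *Every irreducible check has weight at least $d+2$. For fixed $k$, there are $O(N^{1+(k-2)/d})$ irreducible checks of weight $k$.*

*Proof.* Let $w$ be irreducible with support $T$ of size $k$. The restriction of $w$ to a component of $\Lambda^d$ is a check, so $\Lambda^d$ is indecomposable. As $w\perp\Lambda^d$, (1) gives $k-1\ge1+d(r(T)-1)$. Also $k\ge2$, so $r(T)\ge2$. Both claims follow. □

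Call a nonempty set $\sigma\subseteq T$ *$X$-null* if $\sum_{t\in\sigma}\xi(t)=0$ for all $\xi\in X$.

**Lemma 7.** *Let $A,G\subseteq K^T$ be subspaces with $1\in G$, and suppose that $T$ is $AG^s$-null. Let $T_0\subseteq T$ and $G_0=\{g\in G:g|_{T_0}=0\}$. Then $T\setminus T_0$ contains at least $\dim G_0-|T\setminus T_0|/s$ pairwise disjoint $AG^s$-null sets.*

*Proof.* Let $Z$ be the set of points of $T\setminus T_0$ at which all of $A$ vanishes. Each of them is a null singleton. Let $G_1=\{g\in G_0:g|_Z=0\}$, so that $\dim G_0\le|Z|+\dim G_1$.

The space $X=G_1AG^{s-1}\subseteq AG^s$ has the same support as $G_1$. Let $\sigma$ be one of its components, and put $\ell_\sigma=\dim G_1|_\sigma$ and $g_\sigma=\dim G|_\sigma$. Extended by zero, $X|_\sigma$ lies in $X$, so its elements sum to zero. By (1),
$$|\sigma|-1\ge\dim X|_\sigma\ge\ell_\sigma+(s-1)(g_\sigma-1).$$
If $g_\sigma>\ell_\sigma$, this gives $\ell_\sigma\le|\sigma|/s$. If $g_\sigma=\ell_\sigma$, it gives $\ell_\sigma\le|\sigma|/s+1$. In the second case $X|_\sigma=(AG^s)|_\sigma$, so $\sigma$ is null. The lemma follows from $\dim G_1\le\sum_\sigma\ell_\sigma$. □

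### 2.2 Three lemmas from linear algebra

The *generic rank* of a matrix of polynomials is its rank over the field of rational functions. No specialization has larger rank. We need the following standard converse.

**Lemma 8.** *Let $M(z)$ be a matrix of polynomials over $F$ of degree at most $e$, with generic rank $R$. If the variables are chosen uniformly from a finite extension $K$ of $F$, then $\mathbb E\,\mathrm{rank}\,M(z)\ge(1-e/|K|)R$.*

*Proof.* A nonzero $R\times R$ minor has degree at most $eR$ and vanishes at $z$ to order at least $R-\mathrm{rank}\,M(z)$. By the multiplicity Schwartz–Zippel lemma [8], the average order of vanishing of a nonzero polynomial is at most its degree divided by $|K|$. □

The next lemma produces the subspace that contains all the coordinates. Its proof combines an observation of Flanders [9] on spaces of low-rank matrices with the $e$-transform used to prove Kneser's theorem (see [21]). We use the same letter for a subspace of $F^T$ and for its span over an extension field.

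**Lemma 9.** *Let $W$ be a space of checks supported in $T$, with $|T|=k$. Let $P\subseteq\Lambda$ be a subspace containing $1$, and put $M_i=WP^i$. Suppose that*
$$\dim\,(yM_i+M_{i+1})/M_{i+1}\le\rho\qquad\text{for all }y\in\Lambda\text{ and }j\le i<d.\tag{2}$$
*Let $K$ be an extension of $F$ with $|K|>dk$. Then there are $K$-subspaces $\Lambda\subseteq G\subseteq L\subseteq K^T$ and $A\subseteq M_j$ such that:*

- *$L$ is determined by $W$, $P$ and one vector $z\in K^T$;*
- *$\dim L/G\le4d\rho$ and $\dim M_j/A\le2\rho$;*
- *$T$ is $AG^s$-null.*

*Proof.* For $j\le i<d$, let $\phi_i(y):M_i\to K^T/M_{i+1}$ be multiplication by $y$. It depends linearly on $y\in\Lambda$. By (2) and Lemma 8 over $F$, its generic rank is at most $2\rho$. A product of at most $d$ nonzero minors has degree at most $dk<|K|$. Hence some $z$ in the $K$-span of $\Lambda$ attains the generic rank for every $i$. Put
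$$A_i=\ker\phi_i(z),\qquad M'_{i+1}=M_{i+1}+zM_i,$$
$$L=\{\xi\in K^T:\ \xi A_i\subseteq M'_{i+1}\text{ for all }j\le i<d\}.$$
Then $\dim M_i/A_i\le2\rho$, $\dim M'_{i+1}/M_{i+1}\le2\rho$, and $M'_{i+1}\subseteq W\Lambda^{i+1}$.

We claim that $\Lambda\subseteq L$. Otherwise there are $y\in\Lambda$ and $g\in\ker\phi_i(z)$ with $\phi_i(y)g\notin\mathrm{im}\,\phi_i(z)$. Choose $g_1,\dots,g_e$ whose images form a basis of $\mathrm{im}\,\phi_i(z)$. For an indeterminate $\lambda$, the vectors $\phi_i(z+\lambda y)g_l$ and $\phi_i(y)g$ are independent, as one sees at $\lambda=0$. They all lie in the image of $\phi_i(z+\lambda y)$ over $K(\lambda)$. This contradicts the choice of $z$.

We now shrink $L$ and enlarge $A_{j+1},\dots,A_{d-1}$. Start with $G'=L$. We maintain the inclusions $G'A_i\subseteq M'_{i+1}$ for $j\le i<d$, and $A_i\subseteq M'_i$ for $j<i<d$. Suppose that $G'g\not\subseteq A_{i+1}$ for some $i\le d-2$ and $g\in A_i$. Replace $G'$ and $A_{i+1}$ by
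$$G''=\{\xi\in G':\xi g\in A_{i+1}\}\qquad\text{and}\qquad A_{i+1}+G'g .$$
The inclusions persist, because $G''(G'g)=G'(G''g)\subseteq G'A_{i+1}\subseteq M'_{i+2}$. The dimension lost by $G'$ equals the dimension gained by $A_{i+1}$, and each $A_i$ can gain at most $4\rho$. So the process stops with $\dim L/G'\le4d\rho$.

At the end, $G'A_i\subseteq A_{i+1}$ for $j\le i\le d-2$. Put $A=A_j$ and $G=G'+\Lambda$. Then $A(G')^l\subseteq W\Lambda^{j+l}$ for $0\le l\le s$. Hence $AG^s\subseteq W\Lambda^d$, and $T$ is $AG^s$-null. □

The last lemma shows that a small set of points costs about one point less to describe if a certain functional supported on it lies in a known small space.

**Lemma 10.** *Let $e\ge0$ be an integer and $\beta>0$. Let $Y\subseteq F^\sigma$ be a space of dimension $r$ containing $1$, and let $\mu\in F^\sigma$ be not orthogonal to $Y^e$. For $y=(y_1,\dots,y_m)\in Y^m$, put $x_t=(y_1(t),\dots,y_m(t))$ and define $v_y\in\mathcal P_e^*$ by $v_y(f)=\sum_{t\in\sigma}\mu(t)f(x_t)$. If $E\subseteq\mathcal P_e^*$ is a subspace of dimension less than $\beta^e$, then*
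$$|\{y\in Y^m:v_y\in E\}|\le(q(m+1))^e\,q^{e\beta}\,N^{r-1}.$$

*Proof.* We use induction on $e$, for all $m\ge0$. If $e=0$, then $E=0$ and $v_y\ne0$, so the set is empty.

Let $e\ge1$. Let $I\subseteq\mathcal P_e$ be the annihilator of $E$, and let $\mathcal P_i(u)$ consist of the polynomials of $\mathcal P_i$ in the first $u$ variables. For $1\le u\le m$, put
$$A_u=\{g\in\mathcal P_{e-1}(u-1):X_ug\in\mathcal P_e(u-1)+I\}.$$
The codimension of $A_u$ is at most $\dim(\mathcal P_e(u)+I)/(\mathcal P_e(u-1)+I)$, so the codimensions sum to at most $\dim E$. Call $u$ *good* if $A_u$ has codimension less than $\beta^{e-1}$. Fewer than $\beta$ indices are not good.

Fix $\xi\in Y$ such that $\mu\xi$ is not orthogonal to $Y^{e-1}$. Call a good index $u$ *idle* for $y$ if $\sum_t\mu(t)\xi(t)g(x_t)=0$ for all $g\in A_u$. This depends only on $y_1,\dots,y_{u-1}$. By induction, applied to $\mu\xi$ and the annihilator of $A_u$, it holds for at most $(qu)^{e-1}q^{(e-1)\beta}q^{(r-1)(u-1)}$ such prefixes.

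If $v_y\in E$ and $g\in A_u$, then $v_y(X_ug)=\sum_t\mu(t)y_u(t)g(x_t)$ is determined by $y_1,\dots,y_{u-1}$. When $u$ is good and not idle, this gives a nontrivial linear equation for $y_u\in Y$, which leaves at most $q^{r-1}$ choices.

Classify the solutions $y$ by their last idle index, if there is one. There are $m+1$ classes. In each class, count the prefix by the inductive bound. Allow $q^r$ choices at the idle index and at later indices that are not good, and $q^{r-1}$ choices elsewhere. Each class then has at most $(q(m+1))^{e-1}q^{1+e\beta}N^{r-1}$ members. □

### 2.3 Counting spaces of checks

For testing it is enough to count single checks. For self-correction we must also count spaces of checks.

Let $W$ be a space of checks of dimension $D\ge1$ whose support $T$ has size $k$. Call $W$ *$b$-reduced* if:

- **(R1)** every subspace $W'\subseteq W$ has support of size at least $k\cdot\dim W'/D$;
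- **(R2)** if $w\in W$, $|\sigma|\le b$ and $w|_\sigma\ne0$, then $w|_\sigma$, extended by zero, is not a check.

For example, an irreducible check of weight greater than $b$ spans a $b$-reduced space.

**Proposition 11.** *For all $q,d,s$ and $\epsilon>0$ there are $b,c>0$ such that the following holds for large $m$. If $1\le D\le cm$ and $k\le cDm^{d-s+1}$, then there are at most $N^{(1/s+\epsilon)k}$ $b$-reduced spaces of dimension $D$ and support size $k$.*

*Proof.* It suffices to prove the bound $N^{(1/s+(d+8)\epsilon)k}$ for $\epsilon<\frac12$. Let $b=\lceil1/\epsilon\rceil$. The constant $c\le\epsilon$ is chosen in Step 3, and implied constants do not depend on it.

Label the points of $T$ as $x_1,\dots,x_k$. We describe $W$ by giving it as a subspace of $F^k$ and then giving the points. The subspace has at most $q^{Dk}\le N^{\epsilon k}$ possibilities. Since $k\le m^{d+1}$, any factor $k^{O(k)}$ is $N^{o(k)}$.

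Suppose first that $k\le\epsilon m$. Apply Lemma 7 with $A=W$, $G=\Lambda$, $T_0=\emptyset$, and $d$ in place of $s$. By (R2), every null set has more than $b$ points, so $r(T)\le k/d+\epsilon k$. There are at most $q^{k^2}\le N^{\epsilon k}$ choices for $\Lambda$, and then at most $N^{r(T)}$ choices for the points. This proves the bound.

Assume now that $k>\epsilon m$. Put $\eta=\epsilon2^{-b}$, fix an integer $a$ with $q^a\ge d/\eta$, and put
$$u=\lfloor\epsilon m/a\rfloor,\qquad\rho=\lceil dk/(\epsilon m)\rceil,\qquad R=\lceil2\rho/\eta\rceil .$$
Both $\rho$ and $R$ are $O(k/m)$.

*Step 1: removing sets of low rank.* Repeatedly remove from $T$ a nonempty set $U$ with $|U|\le2b$ and $r(U)\le(1/s+\epsilon)|U|$, until none remains. Let $T_1$ be what is left.

Call a nonempty set $\sigma$ *rigid* if $|\sigma|\le b$ and
$$r(\sigma)-r(\sigma')\le|\sigma\setminus\sigma'|/s\qquad\text{for every nonempty }\sigma'\subseteq\sigma .$$
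Let $\mathcal R$ be the family of rigid subsets of $T_1$. We claim that $|\mathcal R|\le2^bk$.

Fix $t\in T_1$. Start from $U=\{t\}$ and add the members of $\mathcal R$ that contain $t$, one at a time. By submodularity of $r$ and rigidity, $r(U)\le1+(|U|-1)/s$ at all times. If $|U|$ ever reached $b$, then at the first such time $U$ would be removable. So these members cover fewer than $b$ points, and there are at most $2^b$ of them.

*Step 2: grouping the rigid sets.* For $\sigma\in\mathcal R$ and $h\in\Lambda^s$, define a functional on $W\otimes\mathcal P_j$ by
$$v_{\sigma,h}(w\otimes g)=\sum_{t\in\sigma}w(t)h(t)g(x_t).$$
For a $u\times m$ matrix $Z$, define $v^Z_{\sigma,h}$ on $W\otimes\mathcal P_j(u)$ by the same formula with $g(Zx_t)$ in place of $g(x_t)$. Its coordinates are polynomials of degree at most $j$ in the entries of $Z$. By the generic rank of a family of functionals $v_{\sigma,h}$ we mean that of the corresponding $v^Z_{\sigma,h}$.

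The generic rank is at least $(\epsilon/2a)^j$ times the ordinary rank. To see this, write the family as a matrix whose columns are indexed by a basis vector of $W$ and a monomial, and fix a maximal independent set of columns. Let $Z$ select $u$ random variables. Each of these columns survives with probability at least $((u-j)/m)^j\ge(\epsilon/2a)^j$.

A *block* is a collection of $R$ distinct members $\sigma$ of $\mathcal R$, each with a chosen $h$, whose functionals have generic rank $R$. Remove blocks from $\mathcal R$ for as long as possible, and let $\mathcal R_0$ be the remaining family. Put
$$E=\mathrm{span}\{v_{\sigma,h}:\sigma\in\mathcal R_0,\ h\in\Lambda^s\}.$$
Take a maximal generically independent list of functionals coming from distinct members of $\mathcal R_0$. It has fewer than $R$ entries, and it generically spans all functionals of the unlisted members. Each listed member contributes at most $b$ dimensions, since $v_{\sigma,h}$ is linear in $h|_\sigma$. So the generic rank is at most $bR$, and therefore
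$$\dim E=O(k/m).\tag{3}$$

By Lemma 8, we can fix $Z$ over $F_{q^a}$ such that the rank deficiencies of the blocks, after specialization to $Z$, sum to at most $\eta|\mathcal R|\le\epsilon k$. Expand the rows of $Z$ in a basis of $F_{q^a}$ over $F$. This gives at most $au\le\epsilon m$ linear forms over $F$. Let $P_0\subseteq\Lambda$ be spanned by these forms and $1$.

*Step 3: light and heavy sets.* For $\sigma\in\mathcal R_0$ and $w\in W$, put
$$E_\sigma=\{v\in E:\ v(w'\otimes\cdot)=0\text{ for all }w'\in W\text{ with }w'|_\sigma=0\},$$
$$E_{\sigma,w}=\{v(w\otimes\cdot):v\in E_\sigma\}\subseteq\mathcal P_j^* .$$
The space $E_{\sigma,w}$ depends on $w$ only through $w|_\sigma$. Call $\sigma$ *light* if $\dim E_{\sigma,w}<(\epsilon m)^j$ for some $w$ with $w|_\sigma\ne0$, and *heavy* otherwise.

We claim that the heavy sets cover at most $\epsilon k$ points. Put $W_0=W$. While some $w_i\in W_{i-1}$ is nonzero on some heavy set $\sigma_i$, put $W_i=\{w\in W_{i-1}:w|_{\sigma_i}=0\}$. Let $E^{(i)}$ consist of the $v\in E$ that vanish on $W_i\otimes\mathcal P_j$.

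The map $v\mapsto v(w_i\otimes\cdot)$ on $E^{(i)}$ kills $E^{(i-1)}$, and its image contains $E_{\sigma_i,w_i}$. So $\dim E^{(i)}$ grows by at least $(\epsilon m)^j$ at each step. By (3) and $k\le cDm^{j+1}$, there are $O(cD)$ steps. Each step lowers $\dim W_i$ by at most $b$. Choose $c$ so small that the final $W_i$ has dimension at least $(1-\epsilon)D$. It vanishes on every heavy set, and the claim follows from (R1).

Choose a maximal family of pairwise disjoint light sets. Let $T_0$ be the union of this family and of the sets removed in Step 1. We refer to all these sets as the *pieces* of $T_0$.

*Step 4: describing $T_0$.* By (3), $E$ is spanned by $O(k/m)$ functionals $v_{\sigma,h}$. We specify each one by the labels and points of $\sigma$ and by $h|_\sigma$. This gives $N^{O(k/m)}=N^{o(k)}$ possibilities for $E$.

Next we specify the labels of the pieces and the restriction of $\Lambda$ to each piece, in $k^{O(k)}$ ways. A piece $U$ from Step 1 then has at most $N^{(1/s+\epsilon)|U|}$ possibilities.

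For a light piece $\sigma$, take $w$ as in the definition. Since $\Lambda^d=\Lambda^s\Lambda^j$, (R2) gives $h\in\Lambda^s$ such that $\mu=(wh)|_\sigma$ is not orthogonal to $(\Lambda|_\sigma)^j$. Specify $w|_\sigma$ and $h|_\sigma$, in $O(1)$ ways. As $v_{\sigma,h}\in E_\sigma$, the functional $g\mapsto\sum_{t\in\sigma}\mu(t)g(x_t)$ lies in the known space $E_{\sigma,w}$. Rigidity gives $r(\sigma)-1\le|\sigma|/s$. So Lemma 10, with $e=j\le d-1$ and $\beta=\epsilon m$, leaves at most $N^{|\sigma|/s+d\epsilon}$ possibilities for the points of $\sigma$.

In all, the points of $T_0$ have at most $N^{|T_0|/s+d\epsilon k+o(k)}$ possibilities.

*Step 5: describing the other points.* Start with $P=P_0$. Whenever some $y\in\Lambda$ violates (2), add $y$ to $P$. Each addition raises $\sum_{i=j+1}^d\dim WP^i\le dk$ by more than $\rho$. We therefore reach (2) with $\dim P\le2\epsilon m+1$.

Apply Lemma 9 with a field $K\supseteq F_{q^a}$ such that $dk<|K|\le q^adk$. Specifying $P$ and $z$, and hence $L$, takes $N^{2\epsilon k+o(k)}$ choices.

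Now apply Lemma 7 to $A$, $G$ and $T_0$. Each of the resulting disjoint sets is $A\Lambda^s$-null, because $\Lambda\subseteq G$. Replace each by a minimal $A\Lambda^s$-null subset $\sigma$. We claim that there are at most $4\epsilon k$ of them.

At most $\epsilon k$ have more than $b$ points. The others are rigid. Indeed, apply Lemma 7 on the ground set $\sigma$, with the spaces $A|_\sigma$ and $\Lambda|_\sigma$ and a nonempty subset $\sigma'$. By minimality $\sigma\setminus\sigma'$ contains no null set, so $r(\sigma)-r(\sigma')\le|\sigma\setminus\sigma'|/s$. These sets thus belong to $\mathcal R$, and there are three cases.

- None is light, since every light set meets $T_0$.
- At most $\epsilon k$ are heavy, by Step 3.
- At most $2\epsilon k$ belong to blocks. The map $w\otimes g\mapsto(w(t)g(Zx_t))_t$ sends $W\otimes\mathcal P_j(u)$, over $K$, into $WP^j$. The preimage of $A$ has codimension at most $2\rho$, and $v^Z_{\sigma,h}$ vanishes on it whenever $\sigma$ is $A\Lambda^s$-null. So a block of deficiency $\Delta$ contains at most $2\rho+\Delta$ null sets. The total over all blocks is at most $2\rho|\mathcal R|/R+\epsilon k\le2\epsilon k$.

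This proves the claim. It follows that $L_0=\{\xi\in L:\xi|_{T_0}=0\}$ satisfies
$$\dim L_0\le|T\setminus T_0|/s+4\epsilon k+4d\rho .$$
Each of the $m$ coordinate vectors lies in $L\cap F^T$ and is already known on $T_0$. It is therefore determined by its values at $\dim L_0$ positions, which depend only on $L_0$. So the remaining points have at most $N^{\dim L_0}$ possibilities.

Multiplying all the counts gives $N^{k/s+(d+7)\epsilon k+o(k)}$. □

### 2.4 The weight distribution

Let $H\subseteq V$, and let $B'_i$ be the number of words of weight $i$ that are supported in $H$ and orthogonal to $\mathcal P_e$. Let $J$ be the number of tuples $(z_1,\dots,z_{2\kappa})\in H^{2\kappa}$ with $\sum_{i\le\kappa}f(z_i)=\sum_{i>\kappa}f(z_i)$ for all $f\in\mathcal P_e$. The signed multiplicities of such a tuple form one of these words, and each point of the tuple outside its support occurs at least twice. Hence, for $\kappa\ge2$,
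$$J\le\kappa^{O(\kappa)}\sum_{i\le2\kappa}B'_i\,N^{\kappa-i/2}.\tag{4}$$

We also need divided differences, which drive all our upper bounds on query complexity. Suppose that $s\le q$, and fix distinct $\alpha_1=0,\alpha_2,\dots,\alpha_s\in F$. Put $\lambda_i=\prod_{l\ne i}(\alpha_i-\alpha_l)^{-1}$ and
$$\Delta_yf(z)=\sum_{i=1}^s\lambda_if(z+\alpha_iy).$$
By Lagrange interpolation, $\sum_i\lambda_i\alpha_i^l=0$ for $0\le l<s-1$. So for each fixed $y$,
$$f\in\mathcal P_d\quad\Longrightarrow\quad\Delta_yf\in\mathcal P_{j+1}.\tag{5}$$
Let $H_a=\{z\in V:z_m=a\}$. We always take $y\in H_1$. For fixed $a$ and $y$, the points $z+\alpha_iy$ with $z\in H_a$ and $1\le i\le s$ are then all distinct.

**Proof of Theorem 3** (a) Every check is a sum of irreducible checks with disjoint supports, and there are at most $2^k$ choices for the sequence of their weights. Take $b$ and $c$ from Proposition 11, with $\epsilon/2$ in place of $\epsilon$.

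For $b<k'\le k$ there are at most $qN^{(1/s+\epsilon/2)k'}$ irreducible checks of weight $k'$. For $k'\le b$ there are $O(N^{\omega k'})$ by Lemma 6, since $1+(k'-2)/d\le k'\max\{\frac1d,\frac2{d+2}\}$ when $k'\ge d+2$. Multiplying gives (a).

(b) The upper bound follows from (a). Since $q\ge d+2$, every line supports a check of weight $d+2$. Sums of such checks over $\lfloor k/(d+2)\rfloor$ disjoint lines give $N^{(2/(d+2)-o(1))k}$ checks.

Now take $H=H_0$, $e=j+1$ and $\kappa=\lfloor k/2s\rfloor$. By Cauchy–Schwarz, $J\ge|H|^{2\kappa}q^{-\dim\mathcal P_{j+1}}=N^{2\kappa-o(\kappa)}$. By (4), some $i\le2\kappa$ has $B'_i\ge N^{\kappa+i/2-o(\kappa)}$. Since $B'_i\le(qN)^i$, this forces $i=2\kappa-o(\kappa)$, and so $B'_i\ge N^{(1/s-o(1))k}$.

Fix $y\in H_1$. By (5), each of these words $w$ gives the relation $\sum_zw(z)\Delta_yf(z)=0$ for all $f\in\mathcal P_d$. These relations are distinct checks of weight at most $k$. □

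**Proof of Corollary 4** Apply Theorem 3(a) with $s=2$ and $\epsilon/4$, so that $\omega=\frac12$. Take $H=V$, $e=d$ and $\kappa=\lfloor cm^{d-1}/2\rfloor$. The $2\kappa$-th absolute moment of the bias equals $J/N^{2\kappa}$, which is at most $N^{-\kappa+\epsilon\kappa}$ by (4). By Markov's inequality, the bias exceeds $N^{-1/2+\epsilon}$ in absolute value with probability at most $N^{-\epsilon\kappa}=q^{-\Omega(m^d)}$. □

## 3 Local Testing

We first record what the counts say about the random set $S$.

**Lemma 12.** *(a) If $\theta\ge1/d$ and $b$ is fixed, then w.h.p. the circuits of weight at most $b$ supported in $S$ cover $o(n)$ points.*

*(b) If $s<d$ and $\theta>1/(s+1)$, then there are $b,c>0$ such that w.h.p. $S$ supports no $b$-reduced space of dimension $D\le cm$ and support size at most $cDm^{d-s}$.*

*Proof.* (a) By Lemma 6, the expected number of such circuits of weight $k$ is $O(N^{1+(k-2)/d}p^k)=O(Np^2)=o(Np)$.

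(b) Apply Proposition 11 with $s+1$ in place of $s$, and with $\epsilon=(\theta-\frac1{s+1})/2$. As $D\le k$, the expected number of such spaces is at most $\sum_{k\ge1}kN^{-\epsilon k}=o(1)$. □

For the upper bound, say that $x$ is *$k$-spanned by $Z$ in degree $e$* if there is a formula $f(x)=\sum_{i\le k}a_if(z_i)$, with $z_i\in Z$, that is valid for all $f\in\mathcal P_e$.

We will use the identity
$$f(x)=\sum_{\emptyset\ne I\subseteq[d+1]}(-1)^{|I|+1}f\Big(x+\sum_{i\in I}h_i\Big),\qquad f\in\mathcal P_d .\tag{6}$$
If $h_1,\dots,h_{d+1}\in V$ are uniform and independent, then each point on the right is uniform in $V$.

**Lemma 13.** *If $s\le\min\{d,q\}$ and $\theta<1/s$, then w.h.p. every $x\in V$ is $O(m^{d-s})$-spanned by $S$ in degree $d$.*

*Proof.* Fix $x$. We may couple $S$ so that it contains two independent random sets $S_1,S_2$, each of density $p/2$.

Consider, for $y\in H_1$, the event that $x+\alpha_iy\in S_1$ for all $2\le i\le s$. These events are independent, and $(p/2)^{s-1}|H_1|\to\infty$. So w.h.p. such a $y$ exists. Fix one, depending only on $S_1$, and put
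$$Z=\{z\in H_{x_m}:z+\alpha_iy\in S_2\text{ for all }1\le i\le s\}.$$
This set contains each point of $H_{x_m}$ independently with probability $(p/2)^s$. So $\mathbb E|Z|=\Omega(N^{1-s\theta})$.

Let $M=\lceil N^{(1-s\theta)/2}\rceil$. There is $\kappa=O(m^j)$ with $\binom M\kappa>q^{\dim\mathcal P_{j+1}}$. Hence any $M$ points include two distinct $\kappa$-subsets on which each $g\in\mathcal P_{j+1}$ has the same sum. It follows that fewer than $M$ points $z\in Z$ fail to be $2\kappa$-spanned by $Z\setminus\{z\}$ in degree $j+1$.

The distribution of $Z$ is invariant under translations within the hyperplane, and $Z\setminus\{z\}$ is independent of the event $z\in Z$. Taking expectations, we get
$$\Pr\big[x\text{ is not }2\kappa\text{-spanned by }Z\setminus\{x\}\text{ in degree }j+1\big]\le M/\mathbb E|Z|=o(1).$$
When $x$ is so spanned, (5) expresses $\Delta_yf(x)$ through $2\kappa s$ values of $f$ on $S$. We then obtain $f(x)$ by using the $s-1$ values $f(x+\alpha_iy)$ with $i\ge2$.

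By Markov's inequality, w.h.p. all but $o(N)$ points are $O(m^j)$-spanned by $S$. For any $x$, some choice of the $h_i$ then puts all points on the right of (6) among these. □

Fix such a formula for each $x\notin S$. Extend any word $v\in F^S$ to $\tilde v\in F^V$ by applying these formulas to $v$. If $v=f|_S$, then $\tilde v=f|_V$.

For fixed $q$ and $d$, the full Reed–Muller code $C_V$ is strongly $O(1)$-locally testable [1, 16]. Let $\epsilon_0$ be its soundness constant. Our tester is the following.

$T^v$:

- Run the Reed–Muller tester on $\tilde v$.
- Choose $x\in S$ and $h_1,\dots,h_{d+1}\in V$ uniformly, and check that $\tilde v$ satisfies (6).
- Accept if both tests pass.

**Proof of Theorem 1** (a) The tester makes $O(m^{d-s})$ queries to $v$ and accepts every codeword. Suppose it rejects $v$ with probability $\zeta$. Then $\tilde v$ is within $\zeta/\epsilon_0$ of some $f\in\mathcal P_d$ on $V$. If the second test passes and $\tilde v=f$ at all points on the right of (6), then $v(x)=f(x)$. Therefore $\delta(v,C_S)\le(1+2^{d+1}/\epsilon_0)\zeta$.

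(b) We use the standard link between testers and short dual words [6]. Take $b,c$ from Lemma 12(b), and put $k=cm^{d-s}$. A circuit of weight in $(b,k]$ spans a $b$-reduced space, so $S$ supports none. By Lemma 12(a), the circuits of weight at most $k$ in $S$ cover a set $S'$ of $o(n)$ points.

Let $v$ be a uniformly random codeword. Let $e$ be independent of $v$, uniformly random on $S\setminus S'$, and zero on $S'$. There are only $q^{O(m^d)}$ codewords, so $v+e$ is $\frac13$-far from $C_S$ with probability $1-o(1)$.

If $Q\subseteq S$ and $|Q|\le k$, then every check supported in $Q$ is supported in $S'$. Hence $e|_Q\in C_S|_Q$, and $v|_Q$ and $(v+e)|_Q$ have the same distribution. So each leaf of a decision tree of depth at most $k$ is reached with the same probability on $v$ and on $v+e$. No algorithm with $k$ queries can distinguish them.

(c) The same argument applies to any fixed $k$, using only Lemma 12(a). □

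## 4 Self-correctability

The formulas of Lemma 13 are not designed to tolerate errors. To correct a word, we instead decode the polynomial $\Delta_yf$ from many of its values. Suppose that $s\le\min\{d,q\}$ and $\theta<1/s$. Put $\gamma=(1-s\theta)/3$ and $N'=N/q$.

**Lemma 14.** *W.h.p. the following estimates hold uniformly.*

*(i) For all $t\in V$, $l\in[s]$ and $I\subseteq[s]\setminus\{l\}$, there are $(1+o(1))p^{|I|}N'$ directions $y\in H_1$ such that $t+(\alpha_i-\alpha_l)y\in S$ for all $i\in I$.*

*(ii) For all $a\in F$, $y\in H_1$, $I\subseteq[s]$ and $g\in\mathcal P_{j+1}$, the number of $z\in H_a$ such that $g(z)=0$ and $z+\alpha_iy\in S$ for all $i\in I$ is*
$$p^{|I|}N'\Big(\Pr_{z\in H_a}[g(z)=0]\pm N^{-\gamma}\Big).$$

*Proof.* Each count is a sum of independent indicators, and $p^{|I|}N'\ge N^{3\gamma}/q$. A deviation of $p^{|I|}N'N^{-\gamma}$ has probability $\exp(-\Omega(N^\gamma))$. There are $q^{O(m^d)}$ counts. □

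The following procedure is intended for a uniformly random point $x\in V$.

$Dec^v(x)$:

- Choose $y$ uniformly from $\{y\in H_1:x+\alpha_iy\in S\text{ for }2\le i\le s\}$. Let $Z=\{z\in H_{x_m}:z+\alpha_iy\in S\text{ for all }i\}$. For $z\in Z$, the value $\Delta_yv(z)$ costs $s$ queries.
- If $s<d$, sample $O(m^{j+1})$ uniform points of $Z$. Find $g\in\mathcal P_{j+1}$ that agrees with $\Delta_yv$ on the most samples, and put $\hat g=g(x)$.
- If $s=d$, fix a constant $\kappa\equiv1\pmod q$ with $(\kappa-1)\gamma>1$. Choose $z_1,\dots,z_\kappa\in Z$ uniformly subject to $\sum_iz_i=x$, and put $\hat g=\sum_i\Delta_yv(z_i)$.
- Return $\lambda_1^{-1}\big(\hat g-\sum_{i\ge2}\lambda_iv(x+\alpha_iy)\big)$.

The third step is a form of the corrector for sparse codes of small bias [17, 19, 20], applied to affine functions on $Z$.

**Lemma 15.** *Suppose $S$ satisfies Lemma 14, $\tau$ is a small enough constant, and $v$ is within $\tau$ of $f|_S$ with $f\in\mathcal P_d$. For uniform $x\in V$, $\Pr[Dec^v(x)\ne f(x)]=O(\sqrt\tau)+o(1)$.*

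*Proof.* By (i), each possible pair $(x,y)$ has probability $(1+o(1))/(Np^{s-1}N')$. For $i\ge2$ and $t\in S$, (i) shows that $(1+o(1))p^{s-2}N'$ of these pairs have $x+\alpha_iy=t$. So $x+\alpha_iy$ equals each $t\in S$ with probability $(1+o(1))/n$. The last step therefore reads an error with probability $O(\tau)$.

By (ii) with $g=0$, each value of $(x_m,y)$ has probability $(1+o(1))/N$, and $|Z|=(1+o(1))p^sN'$. Let $z$ be uniform in $Z$. Each possible pair $(z,y)$ then has probability $(1+o(1))/(Np^sN')$. By (i), $z+\alpha_iy$ again equals each $t\in S$ with probability $(1+o(1))/n$.

By Markov's inequality, except with probability $O(\sqrt\tau)$, the functions $\Delta_yv$ and $\Delta_yf$ differ on at most a $\sqrt\tau$ fraction of $Z$. Assume this. It remains to show that $\hat g=\Delta_yf(x)$ with the stated probability.

Let $s<d$. If $g\in\mathcal P_{j+1}$ differs from $\Delta_yf$ somewhere on $H_{x_m}$, then by (6), applied within that hyperplane, it differs on at least a $2^{-d-1}$ fraction of it. By (ii) it differs on at least a $2^{-d-2}$ fraction of $Z$. For $\sqrt\tau\le2^{-d-4}$, the Chernoff bound and a union bound over $q^{O(m^{j+1})}$ polynomials show that such a $g$ is selected with probability $o(1)$.

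Let $s=d$. Then $\Delta_yf$ is affine and $\kappa=1$ in $F$, so $\Delta_yf(x)=\sum_i\Delta_yf(z_i)$. By (ii), every nontrivial additive character of the first $m-1$ coordinates has mean at most $qN^{-\gamma}$ on $Z$ in absolute value. By Fourier inversion, a sum of $\kappa-1$ or $\kappa$ independent points of $Z$ takes each value in the appropriate hyperplane with probability $(1+o(1))/N'$. Hence, given $\sum_iz_i=x$, each $z_i$ takes each value with probability $(1+o(1))/|Z|$. The error probability is at most $2\kappa\sqrt\tau$. □

The self-corrector reduces an arbitrary coordinate to random points.

$SC^v(x)$:

- Choose $h_1,\dots,h_{d+1}\in V$ uniformly.
- Return the right side of (6), with each value of $f$ computed by $Dec^v$.

**Proof of Theorem 2** (a) By Lemma 15, $SC^v(x)$ errs with probability $O(\sqrt\tau)+o(1)$, which is below $\frac13$ for a small constant $\tau$. It makes $O(m^{d-s+1})$ queries, and $O(1)$ queries if $s=d$.

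(b) Take $b,c$ from Lemma 12(b). Let $S^\circ$ be a maximal subset of $S$ that supports no nonzero check of weight at most $b$. Each point of $S\setminus S^\circ$ lies in a circuit of weight at most $b$ whose other points are in $S^\circ$. By Lemma 12(a), $|S\setminus S^\circ|=o(n)$.

Let $D=\lfloor c'm\rfloor$, where $0<c'\le c$ is chosen below, and let $k=cDm^{d-s}$. We claim that for every $Q\subseteq S^\circ$ with $|Q|\le k$:

- the checks supported in $Q$ form a space of dimension less than $D$;
- each nonzero check supported in $Q$ has weight greater than $cm^{d-s}$.

Otherwise $Q$ supports a nonzero space of checks of dimension at most $D$ whose ratio of support size to dimension is at most $cm^{d-s}$. A nonzero subspace that minimizes this ratio satisfies (R1). It satisfies (R2) by the choice of $S^\circ$. This contradicts Lemma 12(b).

Fix $x\in S^\circ$, and choose $f\in\mathcal P_d$ uniformly. Define a word $v$ as follows.

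- The value $v(x)$ is uniform and independent of everything else.
- Independently for each other $t\in S^\circ$, the value $v(t)$ is uniform with probability $\tau/2$ and equals $f(t)$ otherwise.
- On $S\setminus S^\circ$, the values are computed from those on $S^\circ$ by the short circuits above.

With probability $1-o(1)$, $v$ is within $\tau$ of $f|_S$. Each query to $v$ can be answered with at most $b$ queries to $S^\circ$, and $v(x)$ can be treated as one of the algorithm's coins.

Let $x\in Q\subseteq S^\circ$ with $|Q|\le k$, and consider the random vector $(f(x),v|_{Q\setminus\{x\}})\in F^Q$. Its Fourier coefficient at $w\in F^Q$ is zero unless $w$ is a check. For a check it equals $(1-\tau/2)^{|\mathrm{supp}(w)\setminus\{x\}|}$. Since $d-s\ge1$, the claim shows that the vector takes each value with probability
$$q^{-|Q|}\big(1\pm q^D(1-\tau/2)^{cm-1}\big).$$
Choose $c'$ so small that this is $(1+o(1))q^{-|Q|}$.

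Now fix the coins of a corrector that makes at most $(k-1)/b$ queries. It becomes a decision tree of depth at most $k-1$ on $S^\circ\setminus\{x\}$. Consider the probability of reaching a given leaf with $f(x)$ equal to the output there. It is $(1+o(1))/q$ times the probability that a uniformly random word reaches that leaf. Summing over the leaves, the corrector succeeds with probability $1/q+o(1)\le\frac12+o(1)$. So a self-corrector needs more than $(k-1)/b=\Omega(m^{d-s+1})$ queries.

(c) Fix $k$. By Lemma 12(a), some $x\in S$ lies in no circuit of weight at most $k+1$ supported in $S$. Take a random codeword and replace its symbol at $x$ by an independent uniform symbol. The true symbol is independent of any $k$ symbols of this word, so it is guessed with probability $1/q$. □

## 5 Conclusion and future work

For fixed $q\ge d$, we determined up to constant factors the query complexity of testing and of correcting a randomly punctured Reed–Muller code, for every $\theta$ other than $\frac12,\dots,\frac1d$. Random sparse codes are the only case in which constantly many queries suffice for all $\theta$.

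Three questions remain. At the critical values $\theta=1/s$ our upper and lower bounds do not match. For $q<d$ our lower bounds still hold, but we match them only for noncritical $\theta>1/(q+1)$, so the thresholds for binary codes of higher degree are open. Finally, our constants depend on $d$, and it would be interesting to let the degree grow with $m$.
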